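\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[scale=0.76]{geometry}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{exam}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Single Crossing, Admissibility and Perfection\\ with Totally Ordered Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Do the ordinal conditions that yield monotone equilibria in Bayesian games also yield monotone equilibria free of weakly dominated actions? \citet{HSX} showed that they need not when actions are two-dimensional, and restored existence under increasing differences and supermodularity. We show that with totally ordered actions nothing has to be added. Let types be Euclidean with a joint density. If action sets are finite chains, the single crossing condition of \citet{A2001} alone yields an admissible monotone equilibrium. If they are compact chains and payoffs are continuous in actions, it yields a limit admissible one. Among finite Euclidean lattices with at least two elements, chains are the only action sets with this property, even if payoffs are supermodular in own actions. We then use Gaussian trembles, which preserve affiliation, to obtain trembling-hand perfection without increasing differences. In particular, every first-price auction satisfying the assumptions of \citet{RZ2004}, with asymmetric bidders, affiliated one-dimensional signals and interdependent values, has a monotone equilibrium that is perfect and limit admissible.
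\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Much applied work on games of incomplete information rests on the existence theorems of \citet{A2001}, \citet{M2003} and \citet{R2011}, and on that of \citet{RZ2004} for first-price auctions. These theorems produce equilibria in which higher types take higher actions. They apply widely because their main hypothesis, single crossing, is ordinal: it restricts the sign of a payoff difference and says nothing about its size. This matters most when types are correlated. A bidder with a higher signal then expects stiffer competition, so her gain from raising a bid may shrink even though it stays positive.

The theorems do not say that the equilibrium is sensible. Consider a first-price auction in which two bidders observe independent uniform signals $t_1,t_2\in[0,1]$. The object is worth $t_1+t_2$ to bidder~1 and $4+t_1+t_2$ to bidder~2. Let bidder~1 bid $2+t_1$ and bidder~2 bid $3$. Bidder~1 cannot win at a profit. Bidder~2 earns $x(2+t_2-x/2)$ from the bid $2+x$, and this is increasing in $x\in[0,1]$. So the profile is a monotone equilibrium. Yet its price is held up by losing bids that exceed anything the object could be worth to the loser. Such bids are weakly dominated by staying out.

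\citet{HSX}, henceforth HSX, asked whether the existence theorems survive the requirement of admissibility, which forbids weakly dominated actions. They gave a game that satisfies single crossing and quasi-supermodularity and has no admissible monotone equilibrium. They then proved that a trembling-hand perfect monotone equilibrium exists under the cardinal conditions of increasing differences and supermodularity. Their counterexample to admissibility, however, has two-dimensional actions. A second counterexample has one-dimensional actions but concerns perfection only. The question was therefore left open for Athey's own model, in which each player chooses a number such as a bid, a price or an effort level.

We answer it affirmatively. Let types be Euclidean with a joint density. Theorem~\ref{thm-finite} shows that if action sets are finite and totally ordered, single crossing alone guarantees an admissible monotone equilibrium. Types may be multidimensional and correlated, and values may be interdependent. The equilibrium is moreover \emph{typewise perfect}: almost every type's action is optimal along some sequence of vanishing trembles, which may depend on the type. Theorem~\ref{thm-compact} gives limit admissibility for compact totally ordered action sets and continuous payoffs. Theorem~\ref{thm-converse} is a converse for finite Euclidean lattices. If every player has at least two actions and some player has two incomparable ones, there are payoffs that satisfy single crossing and supermodularity and admit no admissible monotone equilibrium.

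The difficulty is that trembles turn a payoff into a weighted sum of payoffs, and single crossing is not preserved by sums. It is, however, preserved by lexicographic combinations. We make different mistakes infinitely less likely than one another and obtain a best response that is both monotone and undominated. This response is discontinuous in the opponents' strategies. We restore a fixed point by splicing together the responses to nearby profiles. When actions are totally ordered, the splice gives each type an action that one of these responses already gave it, so no dominated action is introduced.

Perfection requires one sequence of trembles for all types, and we obtain it by a second device. A player's realized action is her intended action perturbed by Gaussian noise. If types are one-dimensional and affiliated and intended actions are monotone, then types and realized actions are jointly affiliated. The arguments that establish single crossing in applications can thus be run in the perturbed game. Our main application is Theorem~\ref{thm-auction}: under the assumptions of \citet{RZ2004}, a first-price auction has a perfect and limit admissible monotone equilibrium. This covers any number of asymmetric bidders, affiliated signals, common or interdependent values, risk aversion and individual reserve prices.

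The closest result is Theorem~3 of HSX, which is stated for a class of generalized auctions with affiliated types. It assumes that the sign of the winner's surplus does not depend on the rivals' signals, which excludes the standard common-value model and the example above. In addition, its proof uses increasing differences of interim payoffs, which can fail under affiliation. Section~\ref{sec-apps} shows that the all-pay case of that theorem is false as stated. Our Theorem~\ref{thm-auction} establishes its standard first-price case, when the bid cap does not bind, and removes the sign restriction.

Our paper belongs to the literature on refinements that began with \citet{S1975}. Perfection and limit admissibility for infinite action sets are due to \citet{SS1995}. \citet{BFV2016} and \citet{C2021} studied perfect equilibria of Bayesian games, and \citet{JS2005} obtained equilibria in the closure of the undominated strategies for private-value auctions. Those existence results are for mixed strategies. The link between trembles and lexicographic beliefs comes from \citet{BBD1991}; see \citet{GK2002} for independent trembles. Typewise perfection is close in spirit to the fixed points of the refined best response correspondence of \citet{BHK2013} in finite games.

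We also draw on the literature on monotone methods. \citet{QS2012} studied when sums preserve single crossing. The use of log-supermodular kernels follows \citet{KR1980}, \citet{MW1982} and \citet{A2002}; see \citet{O2026} for a recent treatment. Our splice adapts the contraction in \citet{R2011}, and the resulting lemma resembles the fixed point theorems for discontinuous maps of \citet{CD1991}. \citet[Theorem~4.3]{R2011} allows one to restrict strategies once monotone best responses are known to exist within the restriction. For undominated actions, that is what our lexicographic argument supplies. Finally, the proof of Theorem~\ref{thm-auction} adapts two ideas of \citet{RZ2004} to noisy bids: single crossing at individually rational bids, and the use of affiliation to exclude ties in the limit.

Section~\ref{sec-model} describes the model. Section~\ref{sec-results} presents the results for games with continuous payoffs, and Section~\ref{sec-auction} those for auctions and price competition. Section~\ref{sec-conclusion} concludes. The proofs are in the appendices.

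\section{Bayesian Games}\label{sec-model}

Euclidean spaces carry the product order, with join $\vee$ and meet $\wedge$. ``Increasing'' and ``decreasing'' are meant weakly, and $x^+=\max\{x,0\}$.

\begin{itemize}
\item There are $n\ge2$ players. Player $i$'s type space is $T_i=[0,1]^{l_i}$ with $l_i\ge1$.

\item The common prior has a Lebesgue density $f$ on $T=\prod_iT_i$. A conditional density $f(\cdot\,|\,t_i)$ on $T_{-i}$ is fixed for every $t_i$. ``Almost every'' (a.e.) refers to Lebesgue measure.\footnote{The existence results then also hold almost everywhere under the prior. In all our counterexamples the two measures have the same null sets.}

\item The action space $A_i$ is a nonempty compact sublattice of a Euclidean space. If it is totally ordered (a chain), we identify it with a compact subset of $\bR$ by summing coordinates.

\item The payoff $u_i(a,t)$ is bounded and Borel measurable. Except in Section~\ref{sec-auction} and Appendix~B, it is continuous in $a$.

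\item A strategy $g_i$ is a Lebesgue measurable map from $T_i$ to the set $\cM(A_i)$ of probability measures on $A_i$. A monotone strategy is an increasing map from $T_i$ to $A_i$; such a map is automatically measurable. We write $\cF_i$ for the set of monotone strategies, $\cF=\prod_i\cF_i$ and $\cF_{-i}=\prod_{j\ne i}\cF_j$. An action is identified with the corresponding constant strategy, which is monotone.
\end{itemize}

The interim payoff is
\[
V_i(a_i,t_i;g_{-i})=\int_{T_{-i}}\int_{A_{-i}}u_i(a_i,a_{-i},t)\bigotimes_{j\ne i}g_j(t_j,\mathrm{d}a_j)\,f(t_{-i}\,|\,t_i)\rmd t_{-i},
\]
and $\BR_i(t_i,g_{-i})$ is its set of maximizers in $A_i$. A \emph{monotone equilibrium} is a profile $\beta\in\cF$ with $\beta_i(t_i)\in\BR_i(t_i,\beta_{-i})$ for each $i$ and a.e.\ $t_i$.

\begin{defn}
\begin{enumerate}
\item A function $h(a,t)$ satisfies single crossing if, for $a'>a$ and $t'>t$,
\[
h(a',t)-h(a,t)\ge(>)\,0\quad\Longrightarrow\quad h(a',t')-h(a,t')\ge(>)\,0.
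\]
Equivalently, the sign of $h(a',t)-h(a,t)$, in $\{-1,0,1\}$, is increasing in $t$.
\item A function $h$ on a lattice is supermodular if $h(x\vee y)+h(x\wedge y)\ge h(x)+h(y)$. It is quasi-supermodular if $h(x)\ge(>)\,h(x\wedge y)$ implies $h(x\vee y)\ge(>)\,h(y)$.
\item A function $h\ge0$ is log-supermodular if $h(x\vee y)h(x\wedge y)\ge h(x)h(y)$. Types are affiliated if $f$ is log-supermodular.
\end{enumerate}
\end{defn}

Whenever $f$ is assumed positive and affiliated, we take $f(\cdot\,|\,t_i)$ proportional to $f(t_i,\cdot)$. Appendix~\ref{app-gauss} shows that this is well defined for every $t_i$.

\section{Main Results}\label{sec-results}

Section~\ref{sec-finite} treats finite action spaces and determines exactly which of them make admissibility a consequence of the ordinal conditions. Section~\ref{sec-general} turns to compact action spaces and to perfection.

\subsection{Bayesian games with finite action spaces}\label{sec-finite}

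\subsubsection{Admissibility and perfection}

We state the definitions so that they also cover infinite action sets. Apart from typewise perfection, they are those used by HSX.

\begin{defn}[Dominance]
An action $a_i$ is weakly dominated at $t_i$ by $\sigma\in\cM(A_i)$ if
\[
\int V_i(a_i',t_i;g_{-i})\,\sigma(\mathrm{d}a_i')\ \ge\ V_i(a_i,t_i;g_{-i})
\]
for all strategy profiles $g_{-i}$, monotone or not, with strict inequality for at least one. It is undominated at $t_i$ if no such $\sigma$ exists. A pure profile $\beta$ is admissible if $\beta_i(t_i)$ is undominated at $t_i$ for each $i$ and a.e.\ $t_i$.
\end{defn}

A strategy $g_j$ is completely mixed if every $g_j(t_j)$ has full support. A \emph{tremble sequence} for a pure profile $\beta$ is a sequence of completely mixed profiles $g^k$ such that $g_j^k(t_j)$ converges weakly to $\delta_{\beta_j(t_j)}$ for each $j$ and a.e.\ $t_j$.

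\begin{defn}[Perfection]\label{def-perfect}
A tremble sequence $\{g^k\}$ for $\beta$ justifies type $t_i$ if the distance from $\beta_i(t_i)$ to $\BR_i(t_i,g^k_{-i})$ tends to zero.
\begin{enumerate}
\item $\beta$ is perfect if one tremble sequence justifies a.e.\ type of every player.
\item $\beta$ is typewise perfect if a.e.\ type of every player is justified by some tremble sequence.
\end{enumerate}
\end{defn}

With finitely many actions, a type is justified exactly when $\beta_i(t_i)\in\BR_i(t_i,g^k_{-i})$ for all large $k$. With infinitely many, part~1 corresponds to the weak form of perfection in \citet{SS1995}.

\subsubsection{Existence and its converse}

The following is the hypothesis of \citet{A2001}.

\begin{assum}\label{assum-scc}
For each $i$ and each $z_{-i}\in\cF_{-i}$, the function $V_i(\cdot,\cdot\,;z_{-i})$ satisfies single crossing.
\end{assum}

\begin{thm}\label{thm-finite}
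Suppose that every $A_i$ is finite and totally ordered. Under Assumption~\ref{assum-scc}, there is a monotone equilibrium that is admissible and typewise perfect.
\end{thm}

Assumption~\ref{assum-scc} compares only pure actions, and only against monotone pure strategies. The conclusion nonetheless excludes domination by lotteries.

\begin{rmk}
Typewise perfection cannot be replaced by perfection. Example~2 of HSX has binary actions, satisfies Assumption~\ref{assum-scc}, and has no perfect monotone equilibrium. By Theorem~\ref{thm-finite}, all that fails there is agreement on the trembles.
\end{rmk}

\begin{rmk}
The strict part of single crossing, which \citet{R2011} does not need for existence, is needed here. Let two players have independent uniform types in $[0,1]$ and actions in $\{0,1\}$. Let $u_2=-a_2$. Let $u_1=a_1(\frac12-a_2)$ if $t_1\le\frac12$, and $u_1=-a_1a_2\one\{t_2<\frac12\}$ otherwise. If player~2 switches from $0$ to $1$ at the cutoff $x$, the gain from action $1$ is $x-\frac12$ for low types of player~1 and $-(\frac12-x)^+$ for high types. Each is nonnegative exactly when $x\ge\frac12$, so the implication with weak inequalities holds. In equilibrium $x=1$ and the low types choose $1$. That action is weakly dominated for the high types.
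\end{rmk}

One might hope to replace the total order by supermodularity in own actions, which holds trivially on a chain. The counterexample of HSX does not rule this out, since it violates supermodularity. The next example does.

\begin{exam}\label{exam-modular}
Two players have independent uniform types in $[0,1]$. Player~1 chooses $(y_1,y_2)\in\{0,1\}^2$ and player~2 chooses $a_2\in\{0,1\}$. With $e=a_2(\frac12-t_1)\one\{t_2<\frac12\}$, the payoffs are
\[
u_1=(2a_2-1)(2y_1-y_2)+e\,y_1,\qquad u_2=a_2(y_2-y_1).
\]
Both are linear in own actions. If player~2 uses the cutoff $x$, then
\[
V_1=(1-2x)(\gamma y_1-y_2),\qquad \gamma=2+\tfrac12(\tfrac12-t_1)\one\{x<\tfrac12\}\in[\tfrac74,\tfrac94].
\]
The gain from moving to a higher action is $1-2x$ times one of $\gamma$, $-1$ and $\gamma-1$, so its sign does not depend on $t_1$. Player~2's interim payoff does not depend on $t_2$. Hence Assumption~\ref{assum-scc} holds.

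The lottery $\frac13\delta_{(1,0)}+\frac23\delta_{(0,1)}$ pays $e/3$ more than $(0,0)$, and $\frac23\delta_{(1,0)}+\frac13\delta_{(0,1)}$ pays $-e/3$ more than $(1,1)$. So $(0,0)$ is weakly dominated when $t_1<\frac12$, and $(1,1)$ is weakly dominated when $t_1>\frac12$. An admissible monotone strategy must satisfy $(0,0)<\beta_1(t_1)\le\beta_1(t_1')<(1,1)$ for a.e.\ $t_1<\frac12<t_1'$. It is therefore a.e.\ equal to $(1,0)$ or a.e.\ equal to $(0,1)$. Against $(1,0)$ player~2 chooses $0$, to which the only best response is $(0,1)$. Against $(0,1)$ she chooses $1$, to which the only best response is $(1,0)$. There is no admissible monotone equilibrium.
\end{exam}

The example can be transferred to any action lattice with two incomparable elements.

\begin{thm}\label{thm-converse}
Let $A_1,\dots,A_n$ be finite sublattices of Euclidean spaces, each with at least two elements. The following are equivalent.
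\begin{enumerate}
\item[(i)] Every $A_i$ is totally ordered.
\item[(ii)] A game with these action sets has an admissible monotone equilibrium whenever Assumption~\ref{assum-scc} holds and $V_i(\cdot,t_i;z_{-i})$ is quasi-supermodular for all $i$, $t_i$ and $z_{-i}\in\cF_{-i}$.
\item[(iii)] Statement (ii) holds with ``supermodular'' in place of ``quasi-supermodular.''
\end{enumerate}
\end{thm}

\subsection{Bayesian games with compact action spaces}\label{sec-general}

\subsubsection{Limit admissibility}

With infinitely many actions, even a continuous game of complete information may have no admissible equilibrium \citep{SS1995}. We therefore use the standard relaxation.

\begin{defn}
An action is limit undominated at $t_i$ if it lies in the closure of the set of actions undominated at $t_i$. A pure profile $\beta$ is limit admissible if $\beta_i(t_i)$ is limit undominated at $t_i$ for each $i$ and a.e.\ $t_i$.
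\end{defn}

\begin{thm}\label{thm-compact}
Suppose that every $A_i$ is compact and totally ordered and that payoffs are continuous in actions. Under Assumption~\ref{assum-scc}, there is a limit admissible monotone equilibrium.
\end{thm}

\subsubsection{Gaussian trembles and applications}

Let each $A_j$ be totally ordered, and fix a finite measure $\nu_j$ on $A_j$ with full support. For an integer $k\ge1$ and an intended action $x\in A_j$, define
\begin{equation}\label{eq-kernel}
K_j^k(\mathrm{d}a\,|\,x)=\frac{e^{-k(a-x)^2}}{Z_j^k(x)}\,\nu_j(\mathrm{d}a),\qquad Z_j^k(x)=\int_{A_j}e^{-k(a-x)^2}\nu_j(\mathrm{d}a).
\end{equation}
For $z\in\cF$, let $K^kz$ be the completely mixed profile in which type $t_j$ plays $K_j^k(\cdot\,|\,z_j(t_j))$. Under the trembles used by HSX, a mistaken action is drawn independently of the intended one, so a higher realized action need not be better news about the type. Under \eqref{eq-kernel} it is, whenever the type is one-dimensional.

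\begin{prop}\label{prop-gauss}
Suppose that every $A_i$ is compact and totally ordered and that payoffs are continuous in actions. If $V_i(\cdot,\cdot\,;(K^kz)_{-i})$ satisfies single crossing for all $i$, $k$ and $z\in\cF$, then there is a monotone equilibrium that is perfect and limit admissible.
\end{prop}

This gives perfection in two standard classes of games in which increasing differences can fail. The second is the log-supermodular class of \citet{A2001}, with positive payoffs.

\begin{coro}\label{coro-classes}
Suppose that every $A_i$ is compact and totally ordered and that payoffs are continuous in actions. A perfect and limit admissible monotone equilibrium exists in each of the following cases.
\begin{enumerate}
\item Types are independent, no $u_i$ depends on $t_{-i}$, and Assumption~\ref{assum-scc} holds.
\item Types are one-dimensional, $f$ is positive and affiliated, and every $u_i$ is positive and log-supermodular in $(a,t)$.
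\end{enumerate}
\end{coro}

\section{Applications to Auctions and Bertrand Competition}\label{sec-auction}

First-price auctions lie outside Section~\ref{sec-results} for two reasons. Payoffs jump at ties, and single crossing itself can fail at ties and at unprofitable bids \citep{RZ2004}. Gaussian trembles remove the ties, and unprofitable bids are never best responses.

\subsection{First-price auctions with affiliated signals}

Bidder $i$ observes $t_i\in[0,1]$ and chooses from $A_i=\{Q\}\cup[r_i,\bar b]$, where $Q<r_i<\bar b$. Here $r_i$ is her reserve price, and $Q$ means staying out. Bids other than $Q$ are \emph{serious}. The highest serious bid wins, and ties are broken uniformly at random. A winner who bid $b$ receives $w_i(b,t)$. Everyone else receives zero.

\begin{assum}\label{assum-rz}
\begin{enumerate}
\item[(1)] The density $f$ is Borel measurable, positive and affiliated on $[0,1]^n$.
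\item[(2)] $w_i$ is bounded, Borel measurable, and continuous in $b$.
\item[(3)] $w_i(b,t)$ is increasing in $t_{-i}$ and strictly increasing in $t_i$.
\item[(4)] $w_i(b',t)-w_i(b,t)$ is increasing in $t$ for serious bids $b'>b$.
\item[(5)] $w_i(\bar b,t)<0$ for all $t$.
\end{enumerate}
\end{assum}

These are the assumptions of \citet{RZ2004}. They leave bids unbounded and assume that winning with a sufficiently high bid is always unprofitable. We truncate at such a bid so that action spaces are compact.

\begin{thm}\label{thm-auction}
Under Assumption~\ref{assum-rz}, the first-price auction has a monotone equilibrium that is perfect and limit admissible. In this equilibrium, ties at the highest serious bid have probability zero.
\end{thm}

\begin{rmk}
The proof takes a single limit, as the noise vanishes, and does not discretize bids. The delicate point concerns a bidder whose chance of winning vanishes with the noise. She wins only when a rival errs, and one must control what she infers from that event. Gaussian tails ensure that if she wins or ties with positive probability in the limit, then almost all her wins come against rival types whose limit bids do not exceed her own.
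\end{rmk}

\subsection{Applications}\label{sec-apps}

\paragraph{Interdependent values and risk aversion.}
Let $w_i(b,t)=U_i(v_i(t)-b)$. Here $U_i\colon\bR\to\bR$ is concave and strictly increasing with $U_i(0)=0$. The value $v_i$ is Borel measurable, increasing in $t$, strictly increasing in $t_i$, and smaller than $\bar b$. Concavity gives condition~(4), and (2), (3) and (5) are immediate. So Theorem~\ref{thm-auction} applies for every positive affiliated density. Private values and pure common values are special cases.

\paragraph{Bertrand competition with interdependent costs.}
Firm $i$ stays out or posts a price in $[0,\bar p_i]$, where $\bar p_i>0$. The firms with the lowest price $p$ share the demand $D(p)$ equally, where $D$ is continuous, positive and decreasing. The unit cost $c_i(t)>0$ is Borel measurable, decreasing in $t\in[0,1]^n$ and strictly decreasing in $t_i$. Put $b=-p$ and $w_i(b,t)=(-b-c_i(t))D(-b)$. Then conditions (2)--(5) hold with $\bar b=0$. No restriction on the elasticity of demand is needed.

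\begin{coro}
If $f$ is positive and affiliated, this Bertrand game has a perfect and limit admissible equilibrium in which a firm with a higher signal is more inclined to enter and posts a weakly lower price.
\end{coro}

\paragraph{All-pay auctions.}
Theorem~\ref{thm-auction} does not extend to auctions in which losers pay. Strong affiliation is known to upset monotone bidding in all-pay auctions; see \citet{KM1997} and \citet{CMV2017}. We give an example that meets the assumptions of Theorem~3 and Corollary~4 of HSX, and we rule out asymmetric monotone equilibria as well as symmetric ones.

\begin{exam}\label{exam-allpay}
Two bidders have private values $t_i\in[0,1]$ and choose from $\{Q\}\cup[0,2]$, with $Q<0$. The object is allocated as above, and every serious bid is paid. Call a type low if it is at most $\frac12$ and high otherwise. Let $\epsilon=\frac1{20}$. The density is $2(1-\epsilon)$ where both types are low or both are high, and $2\epsilon$ elsewhere. It is positive and affiliated.
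\end{exam}

\begin{claim}\label{claim-allpay}
The auction in Example~\ref{exam-allpay} has no monotone equilibrium.
\end{claim}

The step that fails in HSX (Appendix~B.1, Step~1) passes from increasing differences of ex post payoffs to increasing differences of interim payoffs. It is valid for independent types, but otherwise the distribution used to take the expectation moves with the bidder's type. The step fails in first-price auctions too. Take the values and density above, and let bidder~2 stay out when low and bid $1$ when high. Bidder~1's gain from bidding $0$ rather than $Q$ is $(1-\epsilon)t_1$ when she is low and $\epsilon t_1$ when she is high, which is not increasing.

\section{Conclusion}\label{sec-conclusion}

When each player chooses from a finite chain, admissibility can be added to Athey's existence theorem at no cost. Among finite Euclidean lattices, this is true for chains only. Perfection is more demanding because types must agree on the trembles. Still, it does not require increasing differences in games with totally ordered actions and independent private values, in log-supermodular games, or in affiliated first-price auctions, under the assumptions stated above. We have not determined whether Theorem~\ref{thm-compact} can be strengthened to typewise perfection, or Theorem~\ref{thm-auction} to the strong form of perfection in \citet{SS1995}.

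\appendix

\section{Proofs for Section~\ref{sec-results}}

\subsection{Three lemmas}

In this subsection every $A_i$ is a compact subset of $\bR$. We use Helly's selection theorem in the following form: every sequence in $\cF$ has a subsequence that converges a.e.\ to an element of $\cF$ \citep[Lemma~A.10]{R2011}.

The first lemma does not involve payoffs, and the map in it need not be continuous.

\begin{lem}\label{lem-fixed}
Let $\varphi\colon\cF\to\cF$ be any map. There are $\beta\in\cF$ and a countable set $\mathcal Z\subseteq\cF$ with the following property. For each $i$ and a.e.\ $t_i$, there is a sequence $z^r\in\mathcal Z$ such that $z^r\to\beta$ a.e.\ and $\varphi_i(z^r)(t_i)\to\beta_i(t_i)$.
\end{lem}

\begin{proof}
Let $d(x,y)=\sum_i\int_{T_i}|x_i-y_i|\rmd t_i$. By Helly's theorem, $\cF$ is compact in this pseudometric. Fix $m\ge1$, and choose a finite set $\mathcal Z_m\subseteq\cF$ such that every profile in $\cF$ is at distance less than $2^{-m}$ from it. Let $\Delta$ be the simplex of probability vectors on $\mathcal Z_m$, and let $\bar t_i\in[0,1]$ be the average of the coordinates of $t_i$. For $\lambda\in\Delta$, put
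\[
N(\lambda,t_i)=\Bigl\{z\in\mathcal Z_m:\ \lambda_z>0,\ \ \frac{\lambda_z}{\max_{z'}\lambda_{z'}}\ge1-\bar t_i\Bigr\},\qquad
\Psi_i(\lambda)(t_i)=\max_{z\in N(\lambda,t_i)}\varphi_i(z)(t_i).
\]
The set $N(\lambda,t_i)$ is nonempty and expands with $t_i$, so $\Psi(\lambda)\in\cF$. For a.e.\ $t_i$, the number $1-\bar t_i$ is positive and differs from all the ratios $\lambda_z/\max_{z'}\lambda_{z'}$. For such $t_i$, the set $N(\cdot,t_i)$ is constant near $\lambda$. By bounded convergence, $\Psi\colon\Delta\to\cF$ is continuous.

Define a continuous map $\theta\colon\cF\to\Delta$ by taking $\theta_z(x)$ proportional to $(2^{-m}-d(x,z))^+$. Brouwer's theorem gives $\lambda=\theta(\Psi(\lambda))$. Set $x^m=\Psi(\lambda)$. A maximum of finitely many real numbers equals one of them. Hence for every $i$ and $t_i$ there is $z\in\mathcal Z_m$ with
\begin{equation}\label{eq-splice}
d(z,x^m)<2^{-m}\quad\text{and}\quad x_i^m(t_i)=\varphi_i(z)(t_i).
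\end{equation}

Choose a subsequence $x^{m_r}$ that converges a.e.\ to some $\beta\in\cF$ and satisfies $d(x^{m_r},\beta)\le2^{-r}$. Let $\mathcal Z=\bigcup_m\mathcal Z_m$. Take any $t_i$ with $x_i^{m_r}(t_i)\to\beta_i(t_i)$, and let $z^r$ be given by \eqref{eq-splice} for $m=m_r$. Then $\varphi_i(z^r)(t_i)\to\beta_i(t_i)$. Also $\sum_rd(z^r,\beta)<\infty$, so $z^r\to\beta$ a.e.
\end{proof}

The second lemma shows that weak dominance is always detected by constant strategies. Given $t_i$, $a_i$ and $\sigma\in\cM(A_i)$, write
\[
H(g_{-i})=\int V_i(a_i',t_i;g_{-i})\,\sigma(\mathrm{d}a_i')-V_i(a_i,t_i;g_{-i}).
\]
The function $H$ is affine in each $g_j$, and its restriction to the constant profiles $A_{-i}$ is continuous.

\begin{lem}\label{lem-witness}
If $\sigma$ weakly dominates $a_i$ at $t_i$, then $H>0$ on a nonempty open subset of $A_{-i}$.
\end{lem}

\begin{proof}
We have $H\ge0$. Suppose that $H=0$ on $A_{-i}$. First let $g_{-i}$ be a profile in which each $g_j$ uses only actions in a finite set $S_j$. Let $\upsilon_j$ be the strategy that randomizes uniformly on $S_j$ at every type. Then $\upsilon_j=|S_j|^{-1}g_j+(1-|S_j|^{-1})g_j'$ for some strategy $g_j'$. Expanding and using $H\ge0$ gives
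\[
0=H(\upsilon_{-i})\ge H(g_{-i})\prod_{j\ne i}|S_j|^{-1},
\]
so $H(g_{-i})=0$. For an arbitrary $g_{-i}$, round every action to a nearest point of a finite $\delta$-net and let $\delta\to0$. Payoffs are bounded and continuous in actions, so again $H(g_{-i})=0$. This contradicts weak dominance. Thus $H$ is positive at some point of $A_{-i}$, and hence near it.
\end{proof}

The third lemma is where single crossing enters. Let $y^0,y^1,\dots$ be a finite or infinite list of profiles in $\cF_{-i}$. Put $L^{-1}(t_i)=A_i$, and let $L^m(t_i)$ be the set of maximizers of $V_i(\cdot,t_i;y^m)$ on $L^{m-1}(t_i)$. These sets are nonempty, compact and nested. The \emph{lexicographic response} to the list is
\[
\ell(t_i)=\max\bigcap_mL^m(t_i).
\]

\begin{lem}\label{lem-lex}
Under Assumption~\ref{assum-scc}, $\ell$ is increasing. If the list contains a dense subset of $A_{-i}$, then $\ell(t_i)$ is undominated at every $t_i$.
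\end{lem}

\begin{proof}
Suppose that $t_i<t_i'$ and $a=\ell(t_i)>\ell(t_i')=a'$. Let $D_m(\cdot)=V_i(a,\cdot\,;y^m)-V_i(a',\cdot\,;y^m)$. Since $a$ survives every round at $t_i$, the sequence $(D_m(t_i))_m$ is either zero or has a positive first nonzero term. At $t_i'$, the action $a'$ survives every round and the larger action $a$ does not. So there is $m$ with $D_m(t_i')<0$ and $D_q(t_i')=0$ for all $q<m$. Single crossing gives $D_m(t_i)<0$ and $D_q(t_i)\le0$ for all $q<m$. The first nonzero term at $t_i$ is then negative, a contradiction.

Now suppose that $\sigma$ weakly dominates $\ell(t_i)$ at $t_i$. If $\sigma$ is concentrated on $L^{m-1}(t_i)$, then $H(y^m)\ge0$ forces it to be concentrated on $L^m(t_i)$, and $H(y^m)=0$. By induction, $H$ vanishes on the whole list. This contradicts Lemma~\ref{lem-witness}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm-finite} and \ref{thm-compact}}

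\begin{proof}[Proof of Theorem~\ref{thm-compact}]
For each $z\in\cF$ and each $i$, choose a list in $\cF_{-i}$ that starts with $y^0=z_{-i}$ and contains a dense subset of $A_{-i}$. Let $\varphi_i(z)$ be the lexicographic response to it. By Lemma~\ref{lem-lex}, $\varphi$ maps $\cF$ into $\cF$, and $\varphi_i(z)(t_i)$ is an undominated element of $\BR_i(t_i,z_{-i})$.

Take $\beta$ from Lemma~\ref{lem-fixed}. For a.e.\ $t_i$ there are $z^r\to\beta$ a.e.\ such that $a^r=\varphi_i(z^r)(t_i)$ converges to $\beta_i(t_i)$. So $\beta_i(t_i)$ is limit undominated. For every $a\in A_i$, we have $V_i(a^r,t_i;z^r_{-i})\ge V_i(a,t_i;z^r_{-i})$. The beliefs of $t_i$ have a density, so bounded convergence gives $V_i(\beta_i(t_i),t_i;\beta_{-i})\ge V_i(a,t_i;\beta_{-i})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-finite}]
We run the preceding proof with particular lists. Enumerate $A_j=\{c_j^1,\dots,c_j^{M_j}\}$. Given $z\in\cF$, put $c_j^0=z_j$. Let $e_j(0)=0$, and let the numbers $e_j(q)$, for $1\le j\le n$ and $1\le q\le M_j$, be distinct powers of $2$. For $\kappa\in\prod_{j\ne i}\{0,\dots,M_j\}$, put
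\[
c^\kappa=(c_j^{\kappa_j})_{j\ne i}\in\cF_{-i},\qquad e(\kappa)=\sum_{j\ne i}e_j(\kappa_j).
\]
The numbers $e(\kappa)$ are distinct. List the profiles $c^\kappa$ in increasing order of $e(\kappa)$. This list starts with $z_{-i}$ and contains all of $A_{-i}$.

We obtain a monotone equilibrium $\beta$ as above. It is admissible, because in a finite set limit undominated actions are undominated. For typewise perfection, define for $\epsilon>0$ the completely mixed strategies
\[
z_j^{[\epsilon]}(t_j)=\frac{\sum_{q=0}^{M_j}\epsilon^{e_j(q)}\,\delta_{c_j^q(t_j)}}{\sum_{q=0}^{M_j}\epsilon^{e_j(q)}}.
\]
Up to a positive factor that depends only on $i$ and $\epsilon$, the payoff $V_i(a,t_i;z_{-i}^{[\epsilon]})$ equals $\sum_\kappa\epsilon^{e(\kappa)}V_i(a,t_i;c^\kappa)$. Up to the same factor, the advantage of $\varphi_i(z)(t_i)$ over any other action is therefore a polynomial in $\epsilon$ that is either zero or has a positive lowest-order coefficient. So $\varphi_i(z)(t_i)\in\BR_i(t_i,z_{-i}^{[\epsilon]})$ for all small $\epsilon$, where the threshold depends on $z$ and $t_i$.

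Fix $t_i$ and a sequence $z^r$ as in Lemma~\ref{lem-fixed}. Choose $\epsilon_r\le1/r$ below the threshold for $(z^r,t_i)$. Then $g^r=(z^r)^{[\epsilon_r]}$ is a tremble sequence for $\beta$, and it justifies $t_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-converse}}

Theorem~\ref{thm-finite} shows that (i) implies (ii). Supermodular functions are quasi-supermodular, so (ii) implies (iii).

Suppose that (i) fails, say because $a,a'\in A_1$ are incomparable. Choose coordinates $p,q$ with $a_p>a_p'$ and $a_q'>a_q$, and let $\pi_1(x)=(\one\{x_p\ge a_p\},\one\{x_q\ge a_q'\})$. This map is increasing. It takes the four values in $\{0,1\}^2$ at $a$, $a'$, $a\vee a'$ and $a\wedge a'$. Next choose a coordinate that is not constant on $A_2$, and let $\pi_2\colon A_2\to\{0,1\}$ indicate that this coordinate is maximal. This map is also increasing and onto.

Let types be independent and uniform on $[0,1]$. Give players 1 and 2 the payoffs of Example~\ref{exam-modular}, evaluated at $(\pi_1(a_1),\pi_2(a_2))$, and give all other players zero. Each payoff is a sum of functions of single coordinates of the player's own action, so interim payoffs are supermodular. Assumption~\ref{assum-scc} is inherited because $\pi_1$ and $\pi_2$ are increasing. Since they are onto, every deviation, dominating lottery and opposing strategy in the example lifts to the new game. An admissible monotone equilibrium of the new game would thus project to one of the example. None exists, so (iii) fails. \qed

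\subsection{Proofs of Proposition~\ref{prop-gauss} and Corollary~\ref{coro-classes}}\label{app-gauss}

We use three standard facts; see \citet{KR1980} and \citet[Theorems~5 and~23]{MW1982}. Let $X$ and $Y$ be finite products of Borel subsets of $\bR$, and let $X$ carry a product of finite measures. Let $p$ be measurable and log-supermodular on $X\times Y$, with each $p(\cdot,y)$ integrable.
\begin{enumerate}
\item[(A1)] The function $y\mapsto\int p(x,y)\rmd x$ is log-supermodular.
\item[(A2)] If $h(x,y)$ is bounded, measurable and increasing, then $\int hp\rmd x/\int p\rmd x$ is increasing in $y$ wherever the denominator is positive.
\item[(A3)] Under a log-supermodular probability density on $X$, any two bounded, measurable and increasing functions have nonnegative covariance.
\end{enumerate}

When $f$ is positive and affiliated on $[0,1]^n$, we may assume that it is bounded and bounded away from zero. Indeed, by affiliation
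\[
\psi(t)=\log f(t)-\sum_j\log f(t_j,0_{-j})
\]
is increasing, so it lies between its values at the bottom and top corners of the cube. Hence each $f(\cdot,0_{-j})$ is integrable, and so is each $f(t_i,\cdot)$. Relabel $t_j$ by the normalized integral of $f(\cdot,0_{-j})$ over $[0,t_j]$. This is an increasing homeomorphism of $[0,1]$ that preserves null sets in both directions. The new density is a constant multiple of $e^\psi$. Our assumptions and conclusions are unaffected by the relabeling.

The kernel \eqref{eq-kernel} has the following properties.
\begin{enumerate}
\item[(G1)] For fixed $k$, its density with respect to $\nu_j$ is bounded away from zero, and $K_j^k(\cdot\,|\,x)$ is continuous in $x$ in total variation.
\item[(G2)] If $x^k\to x$, then $K_j^k(\cdot\,|\,x^k)\to\delta_x$ weakly.
\item[(G3)] The density is log-supermodular in $(a,x)$.
\end{enumerate}
Property (G1) follows from compactness of $A_j$. For (G2), once $|x^k-x|<\delta/4$, the mass at distance at least $\delta$ from $x$ is at most
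\[
\frac{\nu_j(A_j)\,e^{-9k\delta^2/16}}{\nu_j(\{a:|a-x|<\delta/4\})\,e^{-k\delta^2/4}},
\]
which tends to zero. For (G3), the density is $e^{2kax}$ times a function of $a$ times a function of $x$.

The next lemma needs only bounded measurable payoffs, so it also applies to auctions.

\begin{lem}\label{lem-perturbed}
Fix $k$. Suppose that for all $i$ and $z\in\cF$, the function $V_i(\cdot,t_i;(K^kz)_{-i})$ is continuous for every $t_i$, and its largest maximizer is increasing in $t_i$ and undominated at a.e.\ $t_i$. Then there is $\beta^k\in\cF$ such that, for each $i$ and a.e.\ $t_i$, the action $\beta_i^k(t_i)$ is a limit undominated best response to $(K^k\beta^k)_{-i}$.
\end{lem}

\begin{proof}
Let $\varphi_i(z)(t_i)$ be the largest maximizer, and take $\beta^k$ and $\mathcal Z$ from Lemma~\ref{lem-fixed}. Since $\mathcal Z$ is countable, for a.e.\ $t_i$ all the actions $\varphi_i(z)(t_i)$ with $z\in\mathcal Z$ are undominated. So $\beta_i^k(t_i)$ is limit undominated. If $z^r\to\beta^k$ a.e., then by (G1) the functions $V_i(\cdot,t_i;(K^kz^r)_{-i})$ converge uniformly to the continuous function $V_i(\cdot,t_i;(K^k\beta^k)_{-i})$. A limit of their maximizers maximizes the limit.
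\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-gauss}]
Single crossing makes the largest best response to $(K^kz)_{-i}$ increasing. Let $\bar\nu_j$ be $\nu_j$ normalized, viewed as a strategy. By (G1), there is $\delta>0$ such that $(K^kz)_j=\delta\bar\nu_j+(1-\delta)g_j'$ for some strategies $g_j'$. If $\sigma$ weakly dominates an action, Lemma~\ref{lem-witness} gives $H((K^kz)_{-i})\ge\delta^{n-1}H(\bar\nu_{-i})>0$. Hence every best response to $(K^kz)_{-i}$ is undominated, and Lemma~\ref{lem-perturbed} applies.

Pass to a subsequence along which $\beta^k\to\beta\in\cF$ a.e. By (G2), $K^k\beta^k$ is a tremble sequence for $\beta$. It justifies a.e.\ type, since the best responses $\beta_i^k(t_i)$ converge to $\beta_i(t_i)$. Limit undominated actions form a closed set, so $\beta$ is limit admissible. Finally, payoffs are bounded and continuous in actions, so the best response inequalities pass to the limit and $\beta$ is an equilibrium.
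\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro-classes}]
In case~1, $V_i$ depends on $g_j$ only through the induced distribution on $A_j$. Every distribution on $A_j$ is induced by a monotone strategy: compose its quantile function with the continuous distribution function of the first coordinate of $t_j$. So single crossing holds against all strategies.

In case~2, up to a positive factor that depends only on $t_i$, the payoff $V_i(a_i,t_i;(K^kz)_{-i})$ is the integral over $(a_{-i},t_{-i})$ of
\[
u_i(a,t)\,f(t)\prod_{j\ne i}\frac{e^{-k(a_j-z_j(t_j))^2}}{Z_j^k(z_j(t_j))}.
\]
This integrand is log-supermodular by (G3). By (A1), $V_i$ is positive and log-supermodular in $(a_i,t_i)$, which implies single crossing. In both cases Proposition~\ref{prop-gauss} applies.
\end{proof}

\section{Proofs for Section~\ref{sec-auction}}

\subsection{Proof of Theorem~\ref{thm-auction}}

The proof has four steps. Step~1 solves the auction with noisy bids and lets the noise vanish, which gives a perfect and limit admissible profile $\beta$. Step~2 bounds the payoffs from deviations against $\beta$. Step~3 shows that each bid under $\beta$ would be optimal if the bidder won all her ties. Step~4 shows that ties do not occur.

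As in Appendix~\ref{app-gauss}, assume that $f$ is bounded and bounded away from zero. Let $\nu_j$ be a unit mass at $Q$ plus Lebesgue measure on $[r_j,\bar b]$. Write
\[
G_j^k(b\,|\,x)=K_j^k(\{a:a\le b\}\,|\,x).
\]
This is positive for $b\ge Q$, and it is decreasing in $x$ by (G3) and (A2). When bidder $i$ is fixed, we denote her type by $s$ and write $w(b,s)$ for the random variable $w_i(b,s,t_{-i})$. Expectation under $f(\cdot\,|\,s)$ is $\bE_s$.

\medskip
\noindent\textbf{Step 1.} Fix $k$, $i$ and $z\in\cF$, and let $V(b,s)=V_i(b,s;(K^kz)_{-i})$. Noisy bids have no atoms other than $Q$. So $V(Q,s)=0$, and for serious $b$,
\[
V(b,s)=\bE_s\Bigl[w(b,s)\prod_{j\ne i}G_j^k(b\,|\,z_j(t_j))\Bigr].
\]
In particular, $V(\cdot,s)$ is continuous on $A_i$. The following lemma extends the single crossing result of \citet{RZ2004} to noisy bids.

\begin{lem}\label{lem-ir}
Let $b<b'$ be in $A_i$ and let $s<s'$. If $V(b',s)\ge\max\{V(b,s),0\}$, then $V(b',s')\ge V(b,s')$ and $V(b',s')>0$.
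\end{lem}

\begin{proof}
Let $\xi_j\in\{0,1\}$ indicate that $j$'s realized bid exceeds $b$. Condition on the event that all rival bids are at most $b'$. Let $\pi(s)>0$ be its probability given $s$, and let $\hat\bE_s$ be the conditional expectation. The conditional density of $(t_{-i},\xi)$ is proportional to
\[
f(s,t_{-i})\prod_{j\ne i}q_j(\xi_j,t_j),
\]
where $q_j(0,t_j)=G_j^k(b\,|\,z_j(t_j))$ and $q_j(1,t_j)=G_j^k(b'\,|\,z_j(t_j))-q_j(0,t_j)$. Integrating the inequality in (G3) over $\{a\le b\}\times\{b<a'\le b'\}$ shows that $q_j$ is log-supermodular. So the displayed function is log-supermodular in $(s,t_{-i},\xi)$. We consider only values of $\xi$ that have positive probability; these do not depend on $s$.

We have $V(b',s)=\pi(s)\hat\bE_s[w(b',s)]$. By condition~(3) and (A2),
\[
\hat\bE_{s'}[w(b',s')]>\hat\bE_{s'}[w(b',s)]\ge\hat\bE_s[w(b',s)]\ge0.
\]
Thus $V(b',s')>0$, which also settles the case $b=Q$.

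Let $b$ be serious. For any type $y$, define
\[
m(\xi,y)=\hat\bE_y[w(b',y)\,|\,\xi],\quad v(y)=\hat\bE_y[w(b,y)\,|\,\xi=0],\quad h(\xi,y)=m(\xi,y)-v(y)\one\{\xi=0\}.
\]
The bid $b$ wins exactly when $\xi=0$, so $V(b',y)-V(b,y)=\pi(y)\hat\bE_y[h(\xi,y)]$. By (A2) and condition~(3), $m$ is increasing in $(\xi,y)$. By (A2) and condition~(4), $h(0,y)$ is increasing in $y$. So $h$ is increasing in $y$ for every $\xi$. Now put
\[
\tilde h(\xi)=m(\xi,s)-v(s)^+\one\{\xi=0\}.
\]
This function is increasing in $\xi$, and $\tilde h\le h(\cdot,s)\le h(\cdot,s')$. Using (A2) once more,
\[
\hat\bE_{s'}[h(\xi,s')]\ \ge\ \hat\bE_{s'}[\tilde h]\ \ge\ \hat\bE_s[\tilde h]\ =\ \frac{V(b',s)-V(b,s)^+}{\pi(s)}\ \ge\ 0.\qedhere
\]
\end{proof}

\begin{lem}\label{lem-largest}
The largest maximizer of $V(\cdot,s)$ is increasing in $s$, and it is undominated at all but at most one $s$.
\end{lem}

\begin{proof}
A best response earns at least zero. By Lemma~\ref{lem-ir}, a best response of $s$ is at least as good as every lower bid for each $s'>s$. This gives monotonicity. The same lemma shows that at most one type has a serious best response that earns zero. Let $s$ be any other type and $b$ its largest best response.

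Suppose that $\sigma$ weakly dominates $b$. Then $\sigma$ is concentrated on best responses to $(K^kz)_{-i}$, hence on bids at most $b$. Removing any atom at $b$ and renormalizing preserves dominance, so we may assume that $\sigma$ is concentrated on bids below $b$. Then $b$ is serious and $V(b,s)>0$. By condition~(5), $b<\bar b$.

\emph{Case 1: $b\ge r_j$ for some $j\ne i$.} Since $V(b,s)>0$, we have $w_i(b,s,\tau)>0$ for some $\tau\in(0,1)^{n-1}$. The same then holds for all $t_{-i}\ge\tau$. Let each rival $j$ bid $\bar b$ if $t_j<\tau_j$. If $t_j\ge\tau_j$, let her bid $b$ when $b\ge r_j$ and $Q$ otherwise. Against this profile, bids below $b$ never win. The bid $b$ wins with probability at least $1/n$ when $t_{-i}\ge\tau$, and never wins otherwise. So $b$ earns a positive amount and $\sigma$ earns zero, a contradiction.

\emph{Case 2: $b<r_j$ for all $j\ne i$.} A serious bid of at most $b$ wins exactly when all rivals stay out. Put $h(t_{-i})=\int w(c,s)\,\sigma(\mathrm{d}c)-w(b,s)$, with $w(Q,s)=0$. The advantage of $\sigma$ over $b$ against $g_{-i}$ is
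\[
\bE_s\Bigl[h(t_{-i})\prod_{j\ne i}g_j(t_j,\{Q\})\Bigr].
\]
Letting each rival stay out exactly on a given interval shows that $hf(\cdot\,|\,s)$ has a nonnegative integral over every box. So $h\ge0$ a.e. Against $(K^kz)_{-i}$, the product is positive and the advantage is at most zero, so $h=0$ a.e. The advantage is then never positive, a contradiction.
\end{proof}

Lemma~\ref{lem-perturbed} now gives $\beta^k\in\cF$ for every $k$. Put $g^k=K^k\beta^k$. From here on, $k$ runs through a subsequence along which $\beta^k\to\beta\in\cF$ a.e. Call a type $s$ of bidder $i$ \emph{regular} if $\beta_i^k(s)\to\beta_i(s)$ and every $\beta_i^k(s)$ is a limit undominated best response to $g^k_{-i}$. Almost every type is regular. By (G2), $\{g^k\}$ is a tremble sequence for $\beta$. It justifies every regular type, and $\beta_i(s)$ is limit undominated at every regular $s$. So $\beta$ is perfect and limit admissible. It remains to show that $\beta$ is an equilibrium without ties.

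\medskip
\noindent\textbf{Step 2.} Fix $i$. For a serious bid $p$, define
\[
\Omega(p)=\{t_{-i}:\beta_j(t_j)\le p\text{ for all }j\ne i\},\qquad \bar V(p,s)=\bE_s[w(p,s)\one_{\Omega(p)}].
\]
Thus $\bar V(p,s)$ is the payoff against $\beta_{-i}$ if bidder $i$ wins all ties. Let $\bar V(Q,s)=0$ and $W(s)=\sup_{p\in A_i}\bar V(p,s)\ge0$.

The set $\Omega(p)$ is a product of intervals. When it has positive measure, put $\mu_i(p,s)=\bE_s[w(p,s)\,|\,\Omega(p)]$. By (A2) and condition~(3), $\mu_i(p,s)$ is strictly increasing in $s$. By (A3), every decreasing $\eta\colon T_{-i}\to[0,1]$ satisfies
\begin{equation}\label{eq-ration}
\bE_s[w(p,s)\,\eta\,\one_{\Omega(p)}]\ \le\ \mu_i(p,s)\,\bE_s[\eta\,\one_{\Omega(p)}].
\end{equation}
The probability that $p$ wins against $\beta_{-i}(t_{-i})$ is decreasing in $t_{-i}$ and vanishes off $\Omega(p)$. So \eqref{eq-ration} gives
\begin{equation}\label{eq-dev}
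V_i(p,s;\beta_{-i})\le\bar V(p,s)^+\le W(s)\qquad\text{for all }p\in A_i,
\end{equation}
the cases in which $p=Q$ or $\Omega(p)$ is null being trivial.

For regular $s$, let $U^k(s)=V_i(\beta_i^k(s),s;g^k_{-i})\ge0$. Suppose that the serious bid $c$ is not an atom of any rival's bid distribution under $\beta$. By (G2),
\[
U^k(s)\ge V_i(c,s;g^k_{-i})\to\bar V(c,s).
\]
All but countably many $c$ qualify, $\bar V(\cdot,s)$ is right-continuous, and $\bar V(\bar b,s)\le0$. Therefore
\begin{equation}\label{eq-lower}
\liminf_kU^k(s)\ge W(s).
\end{equation}

\medskip
\noindent\textbf{Step 3.} We need two estimates for the noise.

\begin{lem}\label{lem-tail}
Let $x^k\to x$ and $y^k\to y$ in $A_j$, and let $b^k\to p>Q$.
\begin{enumerate}
\item[(a)] If $x\le p<y$, then $G_j^k(b^k\,|\,y^k)/G_j^k(b^k\,|\,x^k)\to0$.
\item[(b)] If $x\in[r_j,\bar b)$, then $\limsup_kG_j^k(x^k\,|\,x^k)\le\frac12$.
\end{enumerate}
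\end{lem}

\begin{proof}
(a) If $x<p$, then by (G2) the numerator tends to $0$ and the denominator to $1$. Let $x=p$. For large $k$ and any $a\le b^k$, the ratio of the two densities at $a$ is
\[
\frac{Z_j^k(x^k)}{Z_j^k(y^k)}\,e^{-k(y^k-x^k)(y^k+x^k-2a)}\ \le\ \frac{Z_j^k(x^k)}{Z_j^k(y^k)}\,e^{-k(y-p)^2/2}.
\]
Here $Z_j^k(x^k)\le\nu_j(A_j)$. Since $y^k\in[r_j,\bar b]$ for large $k$, we also have $Z_j^k(y^k)\ge c/\sqrt k$ for some $c>0$. So the bound tends to zero.

(b) Before normalization, the mass at or below $x^k$ is at most $e^{-k(r_j-Q)^2}+\frac12\sqrt{\pi/k}$ for large $k$. Since $x<\bar b$, the mass above $x^k$ is $(\frac12+o(1))\sqrt{\pi/k}$.
\end{proof}

Fix a regular type $s$ of bidder $i$. Write $p=\beta_i(s)$, $b^k=\beta_i^k(s)$ and
\[
\gamma_j^k(t_j)=G_j^k(b^k\,|\,\beta_j^k(t_j)),\qquad \eta^k(t_{-i})=\prod_{j\ne i}\gamma_j^k(t_j).
\]
These functions are positive and decreasing.

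\begin{lem}\label{lem-opt}
We have $\bar V(p,s)=W(s)$. If $p$ is serious and $\Omega(p)$ has positive measure, then $\mu_i(p,s)\ge0$. If moreover $\mu_i(p,s)>0$, then $\bE_s[(1-\eta^k)\one_{\Omega(p)}]\to0$.
\end{lem}

\begin{proof}
If $p=Q$, then $b^k=Q$ and $U^k(s)=0$ for large $k$. If $p$ is serious, then $U^k(s)=\bE_s[w(b^k,s)\eta^k]$ for large $k$, and $\eta^k\to0$ a.e.\ off $\Omega(p)$ by (G2). So if $p=Q$ or $\Omega(p)$ is null, then $U^k(s)\to0$, and \eqref{eq-lower} gives $W(s)=0=\bar V(p,s)$.

Now let $p$ be serious and let $\Omega=\Omega(p)$ have positive measure. For each $j\ne i$, choose a regular type $\tau_j>0$ with $\beta_j(\tau_j)\le p$. Let $C=\sup f/\inf f$. Since $\eta^k$ is a product and $\gamma_j^k$ is decreasing,
\[
\frac{\bE_s[\eta^k\one\{\beta_j(t_j)>p\}]}{\bE_s[\eta^k]}
\le C\,\frac{\int_{\{\beta_j>p\}}\gamma_j^k\rmd t_j}{\int_0^1\gamma_j^k\rmd t_j}
\le\frac{C}{\tau_j}\int_{\{\beta_j>p\}}\frac{\gamma_j^k(t_j)}{\gamma_j^k(\tau_j)}\rmd t_j.
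\]
The last integrand is at most $1$, and it tends to zero a.e.\ by Lemma~\ref{lem-tail}(a). Summing over $j$ gives
\begin{equation}\label{eq-negligible}
\bE_s[\eta^k\one_{\Omega^c}]=o\bigl(\bE_s[\eta^k\one_\Omega]\bigr).
\end{equation}

By condition~(4), $w_i(b^k,t)-w_i(p,t)$ is monotone in $t$, so it lies between its values at the bottom and top corners of the cube. Hence it tends to zero uniformly in $t$. Combining this with \eqref{eq-negligible} and \eqref{eq-ration}, we obtain
\[
0\le U^k(s)\le\bigl(\mu_i(p,s)+o(1)\bigr)\,\bE_s[\eta^k\one_\Omega].
\]
The last factor is positive for every $k$, so $\mu_i(p,s)\ge0$. Then \eqref{eq-lower} yields
\[
W(s)\le\mu_i(p,s)\liminf_k\bE_s[\eta^k\one_\Omega]\le\mu_i(p,s)\,\bE_s[\one_\Omega]=\bar V(p,s)\le W(s).
\]
All of these are equalities. If $\mu_i(p,s)>0$, the second one gives the last assertion.
\end{proof}

\medskip
\noindent\textbf{Step 4.} Suppose that under $\beta$ the highest serious bid is tied with positive probability. By Fubini's theorem, ties at bids that are not atoms have probability zero, and there are only countably many atoms. So there are bidders $i\ne j$ and a serious bid $p$ with two properties: the intervals $J_i=\beta_i^{-1}(p)$ and $J_j=\beta_j^{-1}(p)$ have positive length, and every bidder bids at most $p$ with positive probability.

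By Lemma~\ref{lem-opt}, $\mu_i(p,s)\ge0$ for a.e.\ $s\in J_i$. Hence $p<\bar b$. Since $\mu_i(p,\cdot)$ is strictly increasing, it is positive a.e.\ on $J_i$. The last assertion of the lemma, together with $\eta^k\le\gamma_j^k$ and $\inf f>0$, gives
\[
\int_{J_j}\bigl[1-G_j^k(\beta_i^k(t_i)\,|\,\beta_j^k(t_j))\bigr]\rmd t_j\to0\qquad\text{for a.e.\ }t_i\in J_i.
\]
The same holds with $i$ and $j$ exchanged. By bounded convergence, the integral over $J_i\times J_j$ of
\[
\chi^k(t_i,t_j)=\bigl[1-G_j^k(\beta_i^k(t_i)\,|\,\beta_j^k(t_j))\bigr]+\bigl[1-G_i^k(\beta_j^k(t_j)\,|\,\beta_i^k(t_i))\bigr]
\]
tends to zero. But one of the two intended bids is at least as high as the other, so
\[
\chi^k(t_i,t_j)\ge\min_{l\in\{i,j\}}\bigl[1-G_l^k(\beta_l^k(t_l)\,|\,\beta_l^k(t_l))\bigr].
\]
By Lemma~\ref{lem-tail}(b), $\liminf_k\chi^k\ge\frac12$ a.e.\ on $J_i\times J_j$. This contradicts Fatou's lemma.

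Ties at the highest serious bid thus have probability zero. For each $i$ and a.e.\ $s$, Lemma~\ref{lem-opt} and \eqref{eq-dev} now give
\[
V_i(\beta_i(s),s;\beta_{-i})=\bar V(\beta_i(s),s)=W(s)\ge V_i(p,s;\beta_{-i})\qquad\text{for all }p\in A_i.
\]
So $\beta$ is an equilibrium. \qed

\subsection{Proof of Claim~\ref{claim-allpay}}

Suppose that $\beta$ is a monotone equilibrium, and let $h_i=\lim_{t\downarrow1/2}\beta_i(t)$. Optimal bids are at most $1$, so $h_i\le1$. Given her own type, a bidder believes that her rival lies in the same half with probability $1-\epsilon$, and is uniform within each half.

We first show that $h_i\le\epsilon/2$ for some $i$. This is clear if some $h_i$ equals $Q$, so let both be serious. The two strategies have no common serious atom, since the positive types at such an atom would gain by bidding slightly more. We can therefore label the bidders so that either $h_i<h_j$, or $h_i=h_j$ and this bid is not an atom of $\beta_j$. In both cases, the measure of the high types of $j$ who bid at most $\beta_i(t)$ tends to zero as $t\downarrow\frac12$. So type $t$ of bidder $i$ wins with probability at most $\epsilon+o(1)$. Equilibrium payoffs are nonnegative, which gives $h_i\le\epsilon/2$.

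All low types of $i$ thus bid at most $\epsilon/2$. By considering bids just above $\epsilon/2$, we see that a.e.\ low type $t$ of $j$ earns at least $(1-\epsilon)t-\epsilon/2$. A serious bid $b$ earns at most $t-b$, so these types bid at most $\epsilon t+\epsilon/2\le\epsilon$. Hence a.e.\ low type $t$ of either bidder earns at least $(1-\epsilon)t-\epsilon$.

Average each bidder's payoff over her low types and add the two averages. The sum is at least $\frac{1-\epsilon}2-2\epsilon=\frac{45}{120}$. On the other hand, when both bidders are low, the winner's value is at most $\max\{t_1,t_2\}$, which has mean $\frac13$. A low bidder who faces a high one gets at most her own value, which has mean $\frac14$. So the sum is at most $\frac{1-\epsilon}3+\frac\epsilon2=\frac{41}{120}$, a contradiction. \qed

\end{document}
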